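# How often does the conditional AIC select a random effect that is not there?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simulations of Zheng, Cadigan and Thorson (2024), the conditional Akaike information criterion (cAIC) selects a spurious random effect about 16% of the time. We derive the limit of this probability for Gaussian mixed-effects models with general covariance structure and estimated error variance. In the design of those simulations, with bounded cluster sizes, the limit is 50%. The same holds for the corrected cAIC of Greven and Kneib (2010). The cause is a sign reversal: up to a bounded remainder, the cAIC difference is minus the difference in prediction loss that it should estimate. Using the same degrees of freedom in generalized cross-validation form removes the defect. The limiting probability is then at most $1-\Phi(1)=0.1587$ in every regular design, and this bound is sharp.

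*Keywords:* Mixed-effects model; Model selection; Variance component; Effective degrees of freedom; Generalized cross-validation

## 1 Introduction

The cAIC of Vaida and Blanchard (2005) compares mixed-effects models by how well they predict new observations that share the random effects (REs) of the data. A common use is to decide whether one more RE is needed. For a null model without REs, Greven and Kneib (2010) proved that the original cAIC adds an RE whenever its estimated variance is positive. In regular large samples this happens half the time. They recommended the degrees of freedom (DF) of Liang et al. (2008), which account for variance estimation and are implemented in `cAIC4` (Säfken et al., 2021). Müller et al. (2013) review these criteria.

Zheng, Cadigan and Thorson (2024), hereafter ZCT, developed two cAIC formulas for many clusters of bounded size, with all parameters estimated. Their Method 2 selects a negligible age-year interaction in roughly 16% of simulated data sets. Citing Wood et al. (2016), they regard this as typical of models that differ by one parameter. The figure does match the classical AIC rate $\Pr(\chi^2_1>2)=0.1573$. However, a variance is tested on its boundary, where the AIC rate is only $0.0786$ (Self and Liang, 1987). We therefore ask where the 16% comes from, and whether it persists as clusters are added.

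To our knowledge, selection rates of the corrected criteria, and rates for null models that already contain REs, have been studied only by simulation. We obtain their limits. Once the null model has many more than $\sqrt N$ effective DF, where $N$ is the sample size, the 50% rate can return, and no bounded correction to the DF removes it. We also give a modified criterion for which 16% is a sharp upper bound over designs.

The main tool is the score of Hyvärinen (2005). Its use in model selection (Dawid and Musio, 2015) and its equivalence with Stein's risk estimate (see Ghosh et al., 2025) are known. The modified criterion is generalized cross-validation (GCV; Craven and Wahba, 1979) evaluated at the maximum likelihood fit. For smoothing, Wahba (1985) compared GCV with marginal likelihood, and Hurvich et al. (1998) studied nonlinear DF penalties as a remedy for undersmoothing by AIC.

Sec. 2 gives the limit law and the bound. Sec. 3 applies them to the design of ZCT, and Sec. 4 considers a null model that is false. Sec. 5 concludes, and the proofs are in the appendices.

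## 2 Methods

### 2.1 Notation and conditional AIC

Let $y=\mu+\varepsilon$ and $\mu=X\beta+U\Psi$. Here $\varepsilon\sim N(0,\sigma^2I_N)$ and $U\Psi\sim N\{0,G(\psi)\}$ are independent. The parameter $\theta=(\beta,\sigma^2,\psi)$ has fixed dimension $k$ and is estimated from the log-marginal likelihood $l$. Put
$$V=\sigma^2I+G,\qquad r=y-X\beta,\qquad \rho=N-\sigma^2\operatorname{tr}V^{-1}.$$
The fitted conditional mean is $\hat\mu=y-\hat\sigma^2\hat V^{-1}\hat r$. We study criteria of the form
$$\mathrm{cAIC}=-2\log f(y\mid\hat\theta,\hat\Psi)+2(\hat\rho+p).\tag{1}$$

By the Woodbury identity, Method 2 of ZCT (their Eq. 6) is (1) with $p=p_c$, the number of parameters in the conditional likelihood. Their Method 1, with estimates substituted, has $\hat\rho+p=\operatorname{tr}(\partial\hat\mu/\partial y^\top)$. Up to an additive constant, this is the corrected cAIC of Greven and Kneib (2010). The criterion of Vaida and Blanchard (2005) has bounded $p$. All of them estimate the conditional Akaike information, which is the expectation of the loss
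$$L=N\log(2\pi\hat\sigma^2)+(N\sigma_o^2+|\hat\mu-\mu|^2)/\hat\sigma^2.$$
The subscript $o$ marks true values.

Let the last coordinate of $\theta$ be a variance $\tau\ge0$. Model 1 estimates $\tau$, and Model 0 sets $\tau=0$. Model 0 may contain other REs, and it is true except in Sec. 4. Write
$$\mathrm{cAIC}_0-\mathrm{cAIC}_1=\Delta-2\kappa,\qquad \kappa=p_1-p_0.$$
Model 1 is *selected* if $\hat\tau>0$ and $\Delta>2\kappa$. For Method 2 we follow the main parameterization of ZCT, in which $\sqrt\tau$ multiplies a standardized RE, so that $\kappa=1$. Placing $\tau$ in the RE distribution gives $\kappa=0$.

The Hyvärinen score of the marginal model is $H(\theta)=r^\top V^{-2}r-2\operatorname{tr}V^{-1}$.

**Lemma 1.** *Suppose both fits satisfy the likelihood equation for $\sigma^2$, and let $u=1-\hat\sigma_1^2/\hat\sigma_0^2$. Then*
$$\Delta=\hat\rho_0u+N\{-\log(1-u)-u\}+\hat\sigma_1^2(\hat H_0-\hat H_1).\tag{2}$$

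The first term rewards any reduction of the estimated error variance, in proportion to the DF of the REs that the two models share.

### 2.2 Limiting selection probability

Let $N\to\infty$ along any sequence of designs. Set $h=R(\theta-\theta_o)$, where $R^\top R$ is the Fisher information and $R$ is upper triangular with positive diagonal. Models 0 and 1 become $h_k=0$ and $h_k\ge0$. Define $m(h)$, $K(h)$ and the vector $\gamma$ by
$$m=V_o^{-1/2}X(\beta-\beta_o),\qquad K=I-V_o^{1/2}V^{-1}V_o^{1/2},\qquad \sigma^2/\sigma_o^2=1-\sqrt{2/N}\,\gamma^\top h.$$
Subscripts on functions of $h$ denote derivatives. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We call the designs *regular* if the following conditions hold.

- **(C1)** Each bounded subset of $\{h_k\ge0\}$ eventually lies in the parameter space. The second and third derivatives of $K$ are continuous and tend to zero in Frobenius norm, uniformly on such sets. Also $\|K_j(0)\|\to0$ for each $j$.
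- **(C2)** The vector $\gamma$ is bounded.

Condition (C1) says that information on the covariance parameters accumulates from many small contributions. Condition (C2) says that $\sigma^2$ is estimable at rate $\sqrt N$. Neither requires balance or independent clusters. The fits are the local maximizers with $\hat h=O_p(1)$, whose existence and uniqueness are shown in Appendix B.

Give pairs $v=(b,C)$, with $b\in\mathbb R^N$ and $C$ a symmetric matrix, the inner product $b^\top b'+\operatorname{tr}CC'$. The vectors
$$v_j=(b_j,C_j)=(m_j,\,K_j(0)/\sqrt2),\qquad j=1,\dots,k,$$
are orthonormal. Let $B=\sigma_o^2V_o^{-1}$ and $M(b,C)=(Bb,\,BC+CB)$. Three numbers describe the comparison:
$$e=\langle v_k,Mv_k\rangle,\qquad s=\operatorname{dist}\{Mv_k,\operatorname{span}(v_1,\dots,v_k)\},\qquad c=\gamma_k.$$
Since $0\le B\le I$, the operator $M$ is self-adjoint with $0\le M\le2$. Hence
$$0\le e\le2,\qquad s^2\le\langle v_k,M^2v_k\rangle-e^2\le e(2-e).\tag{3}$$
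The number $c$ is positive when the new RE takes variance from the errors. Passing to a subsequence, we assume that $e$, $s$ and $c$ converge, and we use the same letters for their limits. Let $Z$ and $W$ be independent standard normal variables, and let $Z_+=\max(Z,0)$.

**Theorem 1.** *In regular designs the following statements hold.*

*(a) Jointly in distribution,*
$$1\{\hat\tau>0\}\to1\{Z>0\},\qquad \sqrt{N/2}\,u\to cZ_+,\qquad \sigma_o^2(\hat H_0-\hat H_1)\to eZ_+^2+2sZ_+W.$$
*For Method 1, $\kappa=e+o_p(1)$ on $\{\hat\tau>0\}$.*

*(b) Suppose $\hat\rho_0\sqrt{2/N}\to\omega<\infty$ and $\kappa\to\bar\kappa$ in probability, for constants $\omega$ and $\bar\kappa$. If $e>0$ or $\bar\kappa>0$, the probability of selecting Model 1 tends to*
$$\Pr\{Z>0,\ \ \omega cZ+(e+c^2)Z^2+2sZW>2\bar\kappa\}.\tag{4}$$

*(c) Suppose $\hat\rho_0/\sqrt N\to\infty$ in probability and $\kappa=O_p(1)$. Then that probability tends to $1/2$ if $c>0$, and to $0$ if $c<0$.*

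*(d) In all cases,*
$$\Delta=\rho_ou+O_p(1),\qquad L_0-L_1=-\rho_ou+O_p(1).\tag{5}$$

Eq. (5) is the sign reversal. Under (c) with $c>0$, the criterion reports a diverging improvement when the prediction loss worsens by the same amount.

Eq. (4) also explains the 16%. When $e=2$ and $c=0$, Method 2 selects Model 1 if $2Z_+^2>2$, which has probability $1-\Phi(1)=0.1587$. Its closeness to $\Pr(\chi_1^2>2)$ is a numerical coincidence.

### 2.3 A criterion with a design-free bound

The first two terms of (2) can be removed without new computation. With $\mathrm{DF}=\hat\rho+p_c$ as in Method 2, define
$$\mathrm{cAIC}^*=N\log\frac{2\pi|y-\hat\mu|^2}{N}+N-2N\log\Big(1-\frac{\mathrm{DF}}N\Big).\tag{6}$$
Up to a constant, this is $N\log\mathrm{GCV}$.

**Theorem 2.** *In regular designs with $\kappa=1$, the probability that (6) selects Model 1 tends to*
$$\Pr(Z>0,\ eZ^2+2sZW>2)\ \le\ 1-\Phi(1).\tag{7}$$
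*Equality holds if and only if $e=2$.*

*If the added parameter is instead an unrestricted regression coefficient, with (C1) imposed on $\mathbb R^k$, the limit is $\Pr(eZ^2+2sZW>2)\le\Pr(\chi_1^2>2)$.*

For example, $e=2$ whenever Model 0 has no REs, because then $B=I$. Sec. 3.2 shows that every value in $(0,1-\Phi(1)]$ occurs in (7).

## 3 Fisheries population dynamics examples

The Gaussian design of ZCT has $T$ years, $A\ge2$ ages and $n\ge2$ replicates, so that $N=TAn$:
$$y_{tai}=q_a+\sigma_y\Psi_t+\delta\Psi_{ta}+\varepsilon_{tai}.\tag{8}$$
The $q_a$ are fixed effects. The $\Psi_t$ form a stationary AR(1) process with unit variance and correlation $|\phi|<1$, and the $\Psi_{ta}$ are independent standard normal variables. All parameters are estimated. We fix $A$ and the true parameters and let $T\to\infty$.

### 3.1 Selecting the age-year interaction

**Theorem 3.** *Let $\tau=\delta^2$, with true values $\delta=0$ and $\sigma_y>0$.*

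*(a) If $n$ is fixed, every criterion (1) with $\kappa=O_p(1)$ selects the interaction with probability tending to $1/2$. This includes Methods 1 and 2.*

*(b) If $n\to\infty$ and $\sqrt{2T(A-1)}/(nA)\to d\in[0,\infty]$, the probability tends to*
$$1-\Phi\Big(\frac{\sqrt{d^2+16\bar\kappa}-d}{4}\Big),\tag{9}$$
*read as $1/2$ when $d=\infty$. Here $\bar\kappa=1$ for Method 2 and $\bar\kappa=2$ for Method 1.*

*(c) In both cases the designs are regular, so (6) obeys the bound (7).*

Method 2 therefore has limit $1-\Phi(1)$ exactly when $T=o(n^2)$.

The approach to $1/2$ is slow. Put $\nu_w=TA(n-1)$ and $\nu_i=T(A-1)$. If shrinkage of the year effects is neglected, then on $\{\hat\tau>0\}$
$$\Delta=N\log\frac{\nu_w+\nu_ix}{\nu_w+\nu_i}-\nu_i\Big(1-\frac1x\Big),\qquad x\sim\Big(1-\frac1T\Big)F_{(T-1)(A-1),\,\nu_w}.$$
Table 1 evaluates this expression with a normal approximation to the $F$ distribution. It is an illustration and is not used in the proofs. Its first column is the sample size used by ZCT.

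*Table 1. Approximate percentage of data sets in which Method 2 selects the spurious interaction, for $A=6$.*

| | $T=50$ | $T=500$ | $T=5000$ | Limit |
|---|---|---|---|---|
| $n=3$ | 20 | 34 | 44 | 50 |
| $n=5$ | 16 | 28 | 40 | 50 |

### 3.2 Independent year effects

Now fix $n$ and take $\phi=0$ as known. For the interaction, $e=2$ (Appendix D). The limit is then exactly $1-\Phi(1)$ for (6), and it remains $1/2$ for Methods 1 and 2.

Alternatively, keep an interaction with $\delta>0$ in both models and test $\tau=\sigma_y^2$. Both Method 2 and (6) then have limit
$$1-\Phi\big(\sqrt{1+n\delta^2/\sigma^2}\big).\tag{10}$$
This takes every value in $(0,1-\Phi(1))$. It is below the marginal AIC rate $1-\Phi(\sqrt2)$ when $n\delta^2>\sigma^2$. Thus the cAIC need not be the more liberal of the two criteria.

## 4 Covariance model selection

ZCT leave open whether their criterion identifies the true RE covariance. It can fail to do so even when the true covariance also predicts better.

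Consider $T$ clusters of size one and $T$ of size two, with mean zero and independent random intercepts of variances $\delta_1^2$ and $\delta_2^2$ respectively. Let $(\sigma^2,\delta_1^2,\delta_2^2)=(21,11,24)$. Model 1 estimates all three variances, and Model 0 imposes $\delta_1=\delta_2$.

**Theorem 4.** *(a) In this example, to three decimals,*
$$\Delta/T\to-0.019,\qquad (L_0-L_1)/T\to0.098$$
*in probability. Every criterion (1) with $\kappa=o_p(T)$ selects the false model with probability tending to one, whereas (6) selects the true model.*

*(b) More generally, suppose $\|X\|^2=O(N)$ in two competing models. With probability tending to one, let both fits solve the likelihood equation for $\sigma^2$ and lie in fixed compact sets. On those sets, uniformly in $N$, let $V$ be Lipschitz in operator norm with eigenvalues bounded away from $0$ and $\infty$. Let Model 1 be true and consistently estimated. Let $\{\|V-V_o\|_F^2+|X\beta-\mathrm Ey|^2\}/N$ be bounded away from zero on the set for Model 0. Then (6) selects Model 1 with probability tending to one.*

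## 5 Conclusion

In the Gaussian design of ZCT, the 16% rate belongs to a limited range of sample sizes. With many small clusters, the comparison is decided by the first term of (2), whose sign is opposite to that of the change in loss. This term has order $\sqrt T$ while the whole penalty has order $T$, so a small relative bias in the penalty does not rule it out.

Eq. (6) uses quantities that Method 2 already supplies. It detects fixed covariance misspecification and has the sharp bound (7).

Our results concern Gaussian responses, maximum likelihood fits and, under the null, one added parameter. They do not cover non-Gaussian responses, or an added RE whose correlation parameters are unidentified under the null.

## References

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* 31, 377–403.

Dawid, A. P. and Musio, M. (2015). Bayesian model selection based on proper scoring rules. *Bayesian Analysis* 10, 479–499.

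Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Greven, S. and Kneib, T. (2010). On the behaviour of marginal and conditional AIC in linear mixed models. *Biometrika* 97, 773–789.

Hurvich, C. M., Simonoff, J. S. and Tsai, C.-L. (1998). Smoothing parameter selection in nonparametric regression using an improved Akaike information criterion. *Journal of the Royal Statistical Society B* 60, 271–293.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695–709.

Liang, H., Wu, H. and Zou, G. (2008). A note on conditional AIC for linear mixed-effects models. *Biometrika* 95, 773–778.

Müller, S., Scealy, J. L. and Welsh, A. H. (2013). Model selection in linear mixed models. *Statistical Science* 28, 135–167.

Säfken, B., Rügamer, D., Kneib, T. and Greven, S. (2021). Conditional model selection in mixed-effects models with cAIC4. *Journal of Statistical Software* 99, 1–30.

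Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* 82, 605–610.

Vaida, F. and Blanchard, S. (2005). Conditional Akaike information for mixed-effects models. *Biometrika* 92, 351–370.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics* 13, 1378–1402.

Wood, S. N., Pya, N. and Säfken, B. (2016). Smoothing parameter and model selection for general smooth models. *Journal of the American Statistical Association* 111, 1548–1563.

Zheng, N., Cadigan, N. G. and Thorson, J. T. (2024). A unifying theory for the evaluation of conditional Akaike information for mixed-effects models. arXiv:2411.14185.

## Appendix A. Derivation of Eq. (2)

The likelihood equation for $\sigma^2$ is $\hat r^\top\hat V^{-2}\hat r=\operatorname{tr}\hat V^{-1}$. It gives
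$$|y-\hat\mu|^2=\hat\sigma^2(N-\hat\rho),\qquad \hat\sigma^2\hat H=\hat\rho-N.\tag{11}$$
Hence $-2\log f+2\hat\rho=N\log(2\pi\hat\sigma^2)+\hat\sigma^2\hat H+2N$. Subtracting the values for the two models,
$$\Delta=-N\log(1-u)+u\hat\sigma_0^2\hat H_0+\hat\sigma_1^2(\hat H_0-\hat H_1).$$
Substituting $\hat\sigma_0^2\hat H_0=\hat\rho_0-N$ proves (2). ∎

## Appendix B. Derivation of Eqs. (4) and (5)

In Appendices B–D we rescale so that $\sigma_o=1$. Let $z=V_o^{-1/2}(y-X\beta_o)\sim N(0,I)$, and define
$$S(b,C)=b^\top z+(z^\top Cz-\operatorname{tr}C)/\sqrt2.$$
Then $\operatorname{cov}\{S(v),S(v')\}=\langle v,v'\rangle$. If $v$ is bounded and $\|C\|\to0$, diagonalizing $C$ gives $\log\mathrm Ee^{xS(v)}=x^2\langle v,v\rangle/2+o(1)$. Finitely many such variables are therefore asymptotically jointly normal.

Put $w=(I-K)(z-m)$, so that $V^{-1}r=B^{1/2}w$. Then
$$2l=\text{const}+\log\det(I-K)-(z-m)^\top w,\qquad H=w^\top Bw-2\operatorname{tr}B(I-K).$$
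Differentiation gives $l_j(0)=S(v_j)$ and $H_j(0)=-2S(Mv_j)$.

**Second derivatives.** We claim that, uniformly on bounded sets of $h$,
$$-l_{ij}=\langle v_i,v_j\rangle+o_p(1),\qquad \tfrac12H_{ij}=w_i^\top Bw_j+o_p(1)=\langle v_i,Mv_j\rangle+o_p(1),\qquad |w_j|=O_p(1).\tag{12}$$

By (C1), $K_j=\sqrt2C_j+o(1)$ in Frobenius norm on these sets. So $K$ and $K_j$ are bounded in Frobenius norm and tend to zero in operator norm. With $P=(I-K)^{-1}$,
$$\begin{aligned}
w_j&=-K_j(z-m)-(I-K)b_j,\\
w_{ij}&=-K_{ij}(z-m)+K_jb_i+K_ib_j,\\
2l_{ij}&=-\operatorname{tr}PK_iPK_j+\{(z-m)^\top K_{ij}(z-m)-\operatorname{tr}PK_{ij}\}-2b_i^\top K_j(z-m)+2b_j^\top w_i,\\
\tfrac12H_{ij}&=w_i^\top Bw_j+\{w^\top Bw_{ij}+\operatorname{tr}BK_{ij}\}.
\end{aligned}$$
The two expressions in braces have means $-\operatorname{tr}(P-I)K_{ij}+o(1)$ and $\operatorname{tr}KBK_{ij}+o(1)$. Both tend to zero by Cauchy–Schwarz. The other terms of $2l_{ij}$ have total mean $-2\langle v_i,v_j\rangle+o(1)$. Also
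$$\mathrm E\,w_i^\top Bw_j=b_i^\top Bb_j+2\operatorname{tr}C_iBC_j+o(1)=\langle v_i,Mv_j\rangle+o(1).$$

After centering, each term has the form $\xi(h)=S\{v(h)\}$, where $v(h)$ and its first derivatives tend to zero uniformly. Indeed, each matrix coefficient contains either a second or third derivative of $K$, or two first derivatives. Each vector coefficient is a bounded vector multiplied by matrices that include a derivative of $K$.

All moment norms of Gaussian polynomials of degree two are equivalent. Sobolev's inequality on a half-ball, with exponent $k+1$, therefore gives
$$\mathrm E\sup|\xi|^{k+1}\le\text{const}\int\mathrm E\big(|\xi|^{k+1}+|\nabla\xi|^{k+1}\big)\,dh\to0.$$
The same argument with $I$ in place of $B$ bounds $|w_j|$. This proves (12).

**The fits.** By (12), $l$ is strictly concave on any fixed half-ball with probability tending to one, and $l_j(h)=S(v_j)-h_j+o_p(1)$ there. Since $S(v_j)=O_p(1)$, each model has a local maximizer of size $O_p(1)$, unique with probability tending to one.

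Write $Z_N=S(v_k)$. In both fits, $\hat h_j=S(v_j)+o_p(1)$ for $j<k$. In Model 1, the Kuhn–Tucker condition is $Z_N-\hat h_k+o_p(1)\le0$, with equality if $\hat h_k>0$. Hence $\hat h_k=Z_{N+}+o_p(1)$. Because $Z_N$ has a continuous limit law, the events $\{\hat\tau>0\}$ and $\{Z_N>0\}$ differ with probability $o(1)$. By (C2),
$$\sqrt{N/2}\,u=cZ_{N+}+o_p(1).$$

**The score difference.** Taylor's formula and (12) give
$$H(0)-H(h)=2\sum_jh_jS(Mv_j)-\sum_{i,j}h_ih_j\langle v_i,Mv_j\rangle+o_p(1).$$
Write $Mv_k=\sum_j\langle v_j,Mv_k\rangle v_j+v^\perp$ and insert the two fits. The terms with $j<k$ cancel, leaving
$$\hat H_0-\hat H_1=eZ_{N+}^2+2Z_{N+}S(v^\perp)+o_p(1).\tag{13}$$
The vector $v^\perp$ is orthogonal to $v_k$ and has norm tending to $s$. Its matrix part tends to zero in operator norm. Thus $(Z_N,S(v^\perp))\to(Z,sW)$, which proves the joint convergence in (a).

**Method 1.** We have $\partial l/\partial y=-B^{1/2}w$ and $\hat\mu=y-\hat\sigma^2B^{1/2}\hat w$. Let $(J^{ij})$ be the inverse of $(-l_{ij})$ over the free coordinates. Implicit differentiation of the likelihood equations gives
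$$p=\operatorname{tr}\frac{\partial\hat\mu}{\partial y^\top}-\hat\rho=\sum_{i,j}J^{ij}\big(\hat\sigma^2w_i-\sqrt{2/N}\,\gamma_iw\big)^\top Bw_j.$$
Each factor multiplying $J^{ij}$ is $O_p(1)$, and $(J^{ij})=I+o_p(1)$. Moreover,
$$w^\top Bw_j=\tfrac12H_j-\operatorname{tr}BK_j=-\sqrt2\operatorname{tr}BC_j+o_p(\sqrt N).$$
Consequently
$$p=\sum_j\big\{\langle v_j,Mv_j\rangle+2\gamma_jN^{-1/2}\operatorname{tr}BC_j\big\}+o_p(1).$$
On $\{\hat\tau>0\}$, the sums for the two models differ by the term $j=k$. Varying $\sigma^2$ alone stays within Model 0 and has tangent proportional to $(0,B)$, so $\operatorname{tr}BC_k=0$. Hence $\kappa=e+o_p(1)$, which completes (a).

**Parts (b) and (c).** By (2) and (13),
$$\Delta=\hat\rho_0\sqrt{2/N}\,\{cZ_{N+}+o_p(1)\}+(e+c^2)Z_{N+}^2+2Z_{N+}S(v^\perp)+o_p(1).$$
In (b), the limit has no atom at $2\bar\kappa$ on $\{Z>0\}$, and (4) follows. In (c), the first term diverges with the sign of $c$ on $\{Z_N>\eta\}$, for every $\eta>0$. Letting $\eta\downarrow0$ proves the claim.

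**Part (d).** Condition (C2) and $|\operatorname{tr}BK|\le\sqrt N\|K\|_F$ give $\hat\rho_0=\rho_o+O_p(\sqrt N)$. Thus $\Delta=\rho_ou+O_p(1)$.

Let $\tilde\mu=\mathrm E(\mu\mid y)=y-B^{1/2}z$. Given $y$, the vector $\mu-\tilde\mu$ is $N(0,I-B)$, so $|\mu-\tilde\mu|^2=\rho_o+O_p(\sqrt N)$. For either fit, (12) and (C2) give
$$|\hat\mu-\tilde\mu|\le|z-\hat\sigma^2\hat w|=O_p(1).$$
The cross term $(\hat\mu-\tilde\mu)^\top(\tilde\mu-\mu)$ has conditional mean zero and conditional variance $O_p(1)$. Hence $|\hat\mu-\mu|^2=|\tilde\mu-\mu|^2+O_p(1)$. Since $\hat\sigma_0^{-2}-\hat\sigma_1^{-2}=-u/\hat\sigma_1^2$,
$$L_0-L_1=-N\log(1-u)-u\{N+\rho_o+O_p(\sqrt N)\}+O_p(1)=-\rho_ou+O_p(1).\qquad∎$$

## Appendix C. Derivation of Eq. (7)

By (11), up to a constant depending only on $N$,
$$\mathrm{cAIC}^*=-N\log(-\hat H)-2N\log\{1-p_c/(N-\hat\rho)\}.\tag{14}$$

The information for $\sigma^2$ is $\operatorname{tr}B^2/2$, and the corresponding entry of the inverse information is $2|\gamma|^2/N$. Therefore $\operatorname{tr}B\ge\operatorname{tr}B^2\ge N/|\gamma|^2\to\infty$. Because $|\operatorname{tr}BK|\le\|K\|\operatorname{tr}B$, both $-\hat H$ and $N-\hat\rho$ equal $\{1+o_p(1)\}\operatorname{tr}B$ in each model. Since $\hat H_0-\hat H_1=O_p(1)$, it follows that
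$$\frac{\operatorname{tr}B}{N}(\mathrm{cAIC}_0^*-\mathrm{cAIC}_1^*)=\hat H_0-\hat H_1-2+o_p(1).$$
Theorem 1(a) now gives the limit in (7).

The form $Q=eZ^2+2sZW$ has matrix $\Lambda=\begin{pmatrix}e&s\\s&0\end{pmatrix}$. Its determinant is nonpositive, so at most one eigenvalue is positive. By (3),
$$\det(2I-\Lambda)=2(2-e)-s^2\ge(2-e)^2,$$
and $2I-\Lambda$ has positive trace. The largest eigenvalue of $\Lambda$ is therefore at most 2, and it is less than 2 if $e<2$. Since $Q$ is unchanged by $(Z,W)\mapsto(-Z,-W)$,
$$\Pr(Z>0,\,Q>2)=\tfrac12\Pr(Q>2)\le\tfrac12\Pr(2\chi_1^2>2)=1-\Phi(1).$$
The inequality is strict if $e<2$. If $e=2$, then $s=0$ and equality holds.

For a regression coefficient, (13) holds with $Z_N$ in place of $Z_{N+}$. Mean and covariance parameters are orthogonal, so $v_k=(b_k,0)$. Such pairs form an invariant subspace on which $0\le M\le1$, which gives $s^2\le e(1-e)$. Then $\det(I-\Lambda)\ge(1-e)^2$, and the same argument yields $\Pr(Q>2)\le\Pr(\chi_1^2>2)$. ∎

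## Appendix D. Derivation of Eqs. (9) and (10)

Put $\lambda=\sigma^2+n\delta^2$ and $\Gamma=(\phi^{|t-t'|})$. An orthogonal transformation splits (8) into three independent blocks.

| Block | Dimension | Covariance | Mean parameters |
|---|---|---|---|
| Within cells | $\nu_w$ | $\sigma^2I$ | none |
| Interaction | $\nu_i$ | $\lambda I$ | $A-1$ age contrasts |
| Year | $T$ | $\lambda I+nA\sigma_y^2\Gamma$ | overall mean |

**Regularity.** Center $(\sigma^2,\lambda,\sigma_y^2,\phi)$ at the truth and scale the coordinates by $(\sqrt N,\sqrt T,\sqrt T,\sqrt T)$. Near the true $\phi$, the matrices $\Gamma$, $\Gamma^{-1}$ and the derivatives of $\Gamma$ are bounded in operator norm. The $j$th derivatives of $K$ thus have operator norm $O(N^{-j/2})$ on the first block and $O(T^{-j/2})$ on the others, uniformly in $n$. Their Frobenius norms are $O(T^{(1-j)/2})$.

The information in these coordinates is also bounded below. The first two blocks control $\sigma^2$ and $\lambda$. For the other two coordinates, the diagonal and first off-diagonal give
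$$\|x_1\Gamma+x_2\,\partial\Gamma/\partial\phi\|_F^2\ge\text{const}\cdot T(x_1^2+x_2^2),$$
and $nV_o^{-1}$ has eigenvalues bounded away from $0$ and $\infty$ on the year block. The change to the coordinates $h$ is therefore bounded with bounded inverse. This proves (C1), (C2) and Theorem 3(c).

**The direction $v_k$.** After profiling out $(\sigma_y^2,\phi)$, the information for $(\sigma^2,\lambda)$ is diagonal. Its entries satisfy
$$I_w=\nu_w/2,\qquad \nu_i/2\le I_\lambda\le(\nu_i+\operatorname{tr}B_y^2)/2,$$
where $B_y$ is the year block of $B$ and $\|B_y\|=O(1/n)$.

Let $v_k$ move $(\sigma^2,\lambda)$ by $(-x_w,x_\lambda)$. Orthogonality to the null direction $(1,1)$ gives $I_wx_w=I_\lambda x_\lambda$, and unit length gives $I_wx_w^2+I_\lambda x_\lambda^2=1$. Both $x_w$ and $x_\lambda$ are positive because $\tau$ increases. Hence
$$\gamma_k=x_w\sqrt{N/2}=\Big\{\frac{NI_\lambda}{2I_w(I_w+I_\lambda)}\Big\}^{1/2}.$$
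For fixed $n$, this is bounded away from zero. Also $\hat\rho_0/T$ is bounded away from zero in probability, since $\sigma_y>0$. Theorem 1(c), applied along subsequences, proves Theorem 3(a).

**Growing clusters.** Let $n\to\infty$. Then $c=0$. The squared norms of $v_k$ on the first and third blocks are $I_\lambda/(I_w+I_\lambda)\to0$ and $x_\lambda^2(I_\lambda-\nu_i/2)\to0$. Since $B=I$ on the second block, $e=2$ and $s=0$.

Let $\mathrm{SS}_w$ and $\mathrm{SS}_i$ be the residual sums of squares of the first two blocks. Then
$$Z_N=(\mathrm{SS}_i-\nu_i)/\sqrt{2\nu_i}+o_p(1).$$
On $\{\hat\tau>0\}$ we have $\hat\sigma_1^2=\mathrm{SS}_w/\nu_w$. With the subscript $y$ again marking the year block, the likelihood equation for $\hat\sigma_0^2$ is
$$\frac{\mathrm{SS}_w+\mathrm{SS}_i}{\hat\sigma_0^2}-\nu_w-\nu_i=-\hat\sigma_0^2\{w_y^\top B_yw_y-\operatorname{tr}B_y(I-K_y)\}.$$
The right side is $O_p(\sqrt T/n)$. This follows from $|w_y-z_y|=O_p(1)$, $|z_y|=O_p(\sqrt T)$, $\|K_y\|_F=O_p(1)$ and $\|B_y\|=O(1/n)$. Therefore, on $\{\hat\tau>0\}$,
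$$\hat\sigma_0^2-\hat\sigma_1^2=\frac{\nu_i}{\nu_w+\nu_i}\Big(\frac{\mathrm{SS}_i}{\nu_i}-\frac{\mathrm{SS}_w}{\nu_w}\Big)+O_p\Big(\frac{\sqrt T}{nN}\Big)=\frac{\sqrt{2\nu_i}}N\{Z_N+o_p(1)\}.$$
Since $\hat\rho_0/T\to1$ in probability, Eq. (2) becomes
$$\Delta=\frac{\sqrt{2T(A-1)}}{nA}\{Z_N+o_p(1)\}+2Z_N^2+o_p(1).$$
Solving $dZ+2Z^2>2\bar\kappa$ for $Z>0$ gives (9). If $d=\infty$, the first term dominates and the limit is $1/2$.

**Independent year effects.** When $\phi=0$ is known, the three blocks have scalar covariances that vary freely in Model 1, subject to their ordering. Regularity follows as before.

When the interaction is tested, the proof of Theorem 3(a) is unchanged. The year variance is free under the null, so $v_k$ vanishes on that block. On the other two blocks $B=I$, so $e=2$.

When the year effect is tested, $v_k$ vanishes on the first block. On the other two blocks $B=(\sigma^2/\lambda)I$, so $e=2\sigma^2/\lambda$ and $s=0$. Both fits have $\hat\sigma^2=\mathrm{SS}_w/\nu_w$ with probability tending to one, so $u=0$. Eqs. (2), (13) and (7) then give (10). ∎

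## Appendix E. Proof of Theorem 4

**Part (b).** Direct calculation gives
$$\mathrm EH(\theta)-\mathrm EH(\theta_o)=\|(V^{-1}-V_o^{-1})V_o^{1/2}\|_F^2+|V^{-1}(X\beta-\mathrm Ey)|^2.$$
On the set for Model 0, this is at least $\eta N$ for some $\eta>0$. On both compact sets, $H/N$ has variance $O(1/N)$ and Lipschitz constant $O_p(1)$. So $(H-\mathrm EH)/N\to0$ uniformly in probability, and $\hat H_0-\hat H_1\ge\eta N/2$ with probability tending to one. Both $-\hat H$ and $N-\hat\rho$ have exact order $N$. By (14), $\mathrm{cAIC}_0^*-\mathrm{cAIC}_1^*$ exceeds a positive multiple of $N$ with probability tending to one.

**Part (a).** The normalized pair differences, the singletons and the normalized pair sums form three independent blocks of dimension $T$. Their mean squares converge to $21$, $32$ and $69$. Model 1 is consistently estimated, so
$$\hat\rho_1/T\to\bar\rho=11/32+48/69,\qquad |\hat\mu_1-\mu|^2/T\to21\bar\rho.$$

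In Model 0, put $x=\delta_1^2/\sigma^2$. Up to a constant, the profile of $-2l/T$ converges to
$$3\log\Big(21+\frac{32}{1+x}+\frac{69}{1+2x}\Big)+\log\{(1+x)(1+2x)\}.$$
The profile diverges as $x\to\infty$, uniformly for mean squares near their limits. The derivative of its limit has the sign of $(x-1)(21x^2+35x+18)$. Hence $\hat x\to1$ and $\hat\sigma_0^2\to(21+16+23)/3=20$.

The last two blocks are shrunk by factors tending to $1/2$ and $2/3$. Thus $\hat\rho_0/T\to7/6$ and
$$\frac{|\hat\mu_0-\mu|^2}{T}\to\frac{11+21}4+\frac{48+4\cdot21}9=\frac{68}3.$$
By (11) and the definition of $L$,
$$\frac\Delta T\to3\log\frac{20}{21}+\frac76-\bar\rho=-0.0191\ldots,$$
$$\frac{L_0-L_1}T\to3\log\frac{20}{21}+\frac{63+68/3}{20}-3-\bar\rho=0.0975\ldots.$$
Both fits converge to interior points, so part (b) shows that (6) selects Model 1. ∎
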